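\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hyp}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\renewcommand{\div}{\operatorname{div}}
\DeclareMathOperator{\dist}{dist}

\title[MFG with Kantorovich Potential Coupling: A Short Proof]
{Mean Field Games with Kantorovich Potential Coupling:\\ A Short Existence Proof for the Attrition Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

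\begin{document}

\begin{abstract}
We consider the attacker--defender mean-field game of Arakelyan, Alaverdyan, Hovakimyan, Kaminer and Bakaryan, a second-order system on the flat torus whose running cost contains a Kantorovich potential. These authors proved that a classical solution exists for a short time. We give a short proof of their theorem which also removes the restriction on the length of the time interval. The attacker density is assumed to be bounded below, the prescribed populations $1/2$-H\"older in time for the Wasserstein distance, the initial density continuous, and the attrition functions and terminal cost as regular as in the original result. The stability of the potential is deduced from duality and the parallelogram identity, without regularity theory for optimal maps. The equilibrium is found by reweighting Brownian paths, so the fixed-point argument needs no parabolic estimate.
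\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background and Organization of the Paper}

A second-order mean-field game (MFG) couples a Hamilton--Jacobi--Bellman (HJB) equation for the value of one agent with a Fokker--Planck (FP) equation for the density of all agents \cite{LL}. The standard route to existence is to apply Schauder's fixed-point theorem to a set of measure flows that are H\"older continuous in time \cite{CP}. In some models the running cost is a Kantorovich potential, so that it depends on the population through an optimal transport problem. This happens in models of urban planning \cite{BCL,CFM} and in the attrition model of Arakelyan, Alaverdyan, Hovakimyan, Kaminer and Bakaryan \cite{AAHKB}, where defenders protect high-value units (HVUs) from a prescribed population of attackers.

The main theorem of that paper \cite[Theorem~5.11]{AAHKB} gives a classical solution on the torus $\T^d$ for a small time horizon. Its proof, the only one we know of, has two parts. The first controls the potential by means of Caffarelli's regularity theory \cite{Caf}, a stability theorem for optimal maps \cite{GMT}, and an interpolation inequality. These tools are applied to H\"older densities with two-sided bounds. The second part must therefore keep the defender density in such a class. This takes gradient and Hessian bounds for the HJB equation, pointwise and H\"older bounds for the FP equation, and a small horizon. Further estimates give the continuity of the fixed-point map.

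In this paper we replace each part by a direct argument. First, we prove the uniform stability estimate for potentials of \cite[Proposition~5.6]{AAHKB}, with the same exponent, from a telescoping sum. It needs a lower bound on the attacker density and nothing about the defenders, who may thus be described by an arbitrary probability measure. Second, we define the fixed-point map by putting a bounded weight on Brownian paths. The bound on the weight provides an invariant compact set, and the explicit form of the weight provides continuity. Differential equations appear only after the fixed point has been found.

The outcome, Theorem~\ref{thm:main}, contains the theorem of \cite{AAHKB} and holds on the whole interval on which the hypotheses are imposed. It needs no upper bound or spatial regularity for the attacker density, and the initial density only has to be continuous. We quote three textbook tools, all stated below: Kantorovich duality with the basic properties of Wasserstein distances, Schauder's fixed-point theorem, and the Feynman--Kac solution of the linear heat equation with a H\"older potential.

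Several ideas in the proof come from earlier work. Qualitative uniqueness and stability of potentials are classical \cite[Proposition~7.18 and Theorem~1.52]{San}, and quantitative estimates in integral norms without regularity theory are proved in \cite{DM,KLM,HZ}. Bounding a duality gap by the distance between the marginals is a standard step in that subject. See in particular Ford \cite[Section~1.3 and Lemma~2.4]{Ford2}, where the gap is then used to compare slopes. Summing supporting inequalities along a chain of points goes back to Rockafellar \cite{Roc}, and Ford \cite{Ford1} uses it to bound the uniform distance between two potentials with the same marginals. Our Proposition~\ref{prop:stab} combines these two devices with the parallelogram identity. The reduction of a quadratic MFG to two heat equations, whose solutions multiply to the density, is due to Gu\'eant \cite{Gue}. On path space it is Schr\"odinger's factorization; see \cite{Leo}, and \cite{BCDN} for variational MFGs. Constructing equilibria by a change of measure is the principle of the weak formulation of Carmona and Lacker \cite{CL}.

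Subsection~\ref{subsec:OT} lists the facts on optimal transport that we use, and Section~\ref{sec:model} states the problem. Section~\ref{sec:existence} contains the assumptions, the estimates for the coupling, and the existence theorem.

\subsection{Optimal Transport and the Wasserstein Distance}\label{subsec:OT}

The facts in this subsection can be found in \cite[Chapters~1, 3 and~5]{San}. We identify functions on $\T^d=\R^d/\Z^d$ with periodic functions on $\R^d$. The torus has volume $1$ and diameter $\sqrt d/2$, so the cost
\[
c(x,y)=d_{\T^d}(x,y)^2=\min_{k\in\Z^d}|y-x+k|^2
\]
is $\sqrt d$-Lipschitz in each variable. For probability measures $\rho,\mu\in\PP(\T^d)$ and $p=1,2$, the quantity $W_p(\rho,\mu)^p$ is the minimum of $\int d_{\T^d}(x,y)^p\,d\pi$ over the couplings $\pi$ of $\rho$ and $\mu$. The space $(\PP(\T^d),W_2)$ is compact, and
\begin{equation}\label{eq:W1}
W_1(\rho,\mu)=\sup_{\operatorname{Lip}f\le1}\int f\,d(\rho-\mu),
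\qquad
W_1^2\le W_2^2\le\sqrt d\,W_1 .
\end{equation}

By Kantorovich duality, there are functions $\varphi,\psi$ such that
\begin{gather}
\varphi(x)=\min_y\,\{c(x,y)-\psi(y)\},\qquad
\psi(y)=\min_x\,\{c(x,y)-\varphi(x)\},\label{eq:conj}\\
\int\varphi\,d\rho+\int\psi\,d\mu=W_2^2(\rho,\mu).\label{eq:dual}
\end{gather}
Such a pair maximizes the left-hand side of \eqref{eq:dual} under the constraint $\varphi(x)+\psi(y)\le c(x,y)$. As in \cite{AAHKB}, we normalize by $\int_{\T^d}\varphi\,dx=0$. We then call $(\varphi,\psi)$ a \emph{Kantorovich pair} for $(\rho,\mu)$. By \eqref{eq:conj} both functions are $\sqrt d$-Lipschitz, and hence $|\varphi|\le d/2$. When $\varphi$ is unique, it is denoted by $\varphi_{\rho\to\mu}$.

\section{Mean-Field Game Model}\label{sec:model}

Here we recall the system from \cite[Section~4]{AAHKB}, where its derivation can be found. Fix $T>0$, $\varepsilon>0$ and $\alpha>0$, and put $Q=[0,T]\times\T^d$. A \emph{flow} is a continuous map $\rho:[0,T]\to\PP(\T^d)$, and the distance between two flows is
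\[
\dist(\rho,\rho')=\sup_{t\in[0,T]}W_2(\rho(t),\rho'(t)).
\]
An absolutely continuous measure is identified with its density.

The data are the attacker flow $\mu$, the HVU flow $\nu$, attrition functions $d^{att},d^{HVU}:\R\to\R$, a terminal cost $G:\T^d\times\PP(\T^d)\to\R$, and an initial density $m_0$. A defender flow $\rho$ generates the running cost
\begin{equation}\label{eq:F}
F[\rho](t,x)=a_\rho(t)\,\varphi_{\rho(t)\to\mu(t)}(x),
\end{equation}
where, with $r_\rho(t)=W_2(\mu(t),\rho(t))$,
\[
a_\rho(t)=-2(1-\alpha)\,d^{HVU}\bigl(W_2(\nu(t),\mu(t))\bigr)\,
e^{-\int_0^t d^{att}(r_\rho(s))\,ds}\,(d^{att})'\bigl(r_\rho(t)\bigr).
\]
This is the function $F(t,x,\nu_{HVU},\mu,\rho)$ of \cite{AAHKB}. Another convention for the factor $2$ would only rescale $d^{HVU}$.

\begin{problem}\label{prob}
Find $(w,m)$ such that
\begin{equation}\label{eq:MFG}
\begin{cases}
-w_t-\varepsilon\Delta w+\dfrac{|Dw|^2}{4\alpha}=F[m] &\text{in }(0,T)\times\T^d,\\[0.7em]
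m_t-\varepsilon\Delta m-\dfrac1{2\alpha}\div(m\,Dw)=0 &\text{in }(0,T)\times\T^d,\\[0.7em]
w(T,\cdot)=G(\cdot,m(T)),\quad m(0,\cdot)=m_0 .
\end{cases}
\end{equation}
\end{problem}

\section{Existence of a Classical Solution}\label{sec:existence}

After listing the hypotheses, we show that the coupling is well defined and H\"older continuous. We then construct the solution. Throughout,
\[
\beta=\frac1{2d+4}.
\]
In $C^{1,2}$ and in the parabolic H\"older spaces $C^{\beta/2,\beta}$ and $C^{1+\beta/2,2+\beta}$, the first index refers to time.

\subsection{Assumptions}

Each of the following hypotheses is implied by the one with the same number in \cite{AAHKB}.

\begin{hyp}\label{A1}
The functions $d^{HVU}$ and $d^{att}$ are non-negative. The first is Lipschitz, and the second is bounded and of class $C^2$.
\end{hyp}

\begin{hyp}\label{A2}
The flows $\mu$ and $\nu$ are $1/2$-H\"older continuous on $[0,T]$ with respect to $W_2$.
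\end{hyp}

\begin{hyp}\label{A3}
The map $\eta\mapsto G(\cdot,\eta)$ is continuous from $\PP(\T^d)$ to $C(\T^d)$, and $\|G(\cdot,\eta)\|_{C^{2+\beta}(\T^d)}\le M_G<\infty$ for all $\eta$.
\end{hyp}

\begin{hyp}\label{A4}
There is $\lambda>0$ such that $\mu(t)$ has a density bounded below by $\lambda$ for every $t\in[0,T]$.
\end{hyp}

\subsection{Regularity of \texorpdfstring{$F$}{F}}

All the properties of $F$ that we need follow from one estimate.

\begin{proposition}\label{prop:stab}
Let $\rho,\mu,\rho',\mu'\in\PP(\T^d)$, and suppose that $\mu$ has a density bounded below by $\lambda>0$. Let $(\varphi,\psi)$ and $(\varphi',\psi')$ be any Kantorovich pairs for $(\rho,\mu)$ and $(\rho',\mu')$, respectively. Then
\[
\|\varphi-\varphi'\|_{L^\infty(\T^d)}\le C(d,\lambda)\,\delta^{\frac1{d+2}},
\qquad
\delta:=W_1(\rho,\rho')+W_1(\mu,\mu').
\]
In particular, the potential $\varphi_{\rho\to\mu}$ is unique.
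\end{proposition}

\begin{proof}
Add the slacks in the two dual constraints and minimize over $x$:
\[
g(y)=\min_x\,\{2c(x,y)-\varphi(x)-\varphi'(x)\}-\psi(y)-\psi'(y)\ \ge\ 0 .
\]
The function $g$ is continuous, and its integral is small. Indeed,
\begin{equation}\label{eq:gap}
\begin{aligned}
\lambda\int_{\T^d} g\,dy\le\int g\,d\mu
&\le\int(\varphi-\varphi')\,d\rho+\int(\psi-\psi')\,d\mu\\
&\le\int(\varphi-\varphi')\,d(\rho-\rho')+\int(\psi-\psi')\,d(\mu-\mu')
\le2\sqrt d\,\delta .
\end{aligned}
\end{equation}
For the second inequality we dropped the minimum, integrated against an optimal coupling of $\rho$ and $\mu$, and used \eqref{eq:dual}. The third holds because $(\varphi',\psi')$ is a maximizer for $(\rho',\mu')$. The last is \eqref{eq:W1}.

Given $x$ and $y$, choose $\xi\in y-x+\Z^d$ with $|\xi|^2=c(x,y)$. For every $h\in\R^d$, the dual constraints and the parallelogram identity give
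\begin{align*}
\psi'(y+h)+\psi(y-h)
&\le|\xi+h|^2+|\xi-h|^2-\varphi'(x)-\varphi(x)\\
&=2c(x,y)-\varphi(x)-\varphi'(x)+2|h|^2 .
\end{align*}
Minimizing over $x$, we obtain a comparison between the increments of $\psi'$ and those of $\psi$:
\begin{equation}\label{eq:step}
\psi'(y+h)-\psi'(y)\le\psi(y)-\psi(y-h)+g(y)+2|h|^2 .
\end{equation}

Let $z\in[-\frac12,\frac12]^d$, let $N\ge1$ be an integer, and put $h=z/N$. Add the inequalities \eqref{eq:step} at the points $y+jh$, $0\le j<N$. The increments of $\psi'$ sum to $\psi'(y+z)-\psi'(y)$. Those of $\psi$ sum to $\psi(y+z-h)-\psi(y-h)$, which differs from $\psi(y+z)-\psi(y)$ by at most $2\sqrt d\,|h|\le d/N$. Since also $2N|h|^2\le d/N$, the function $f=\psi'-\psi$ satisfies
\[
f(y+z)-f(y)\le\sum_{j=0}^{N-1}g(y+jh)+\frac{2d}N .
\]
Now average over $y$ in the cube of side $1/N$ centered at a point $y_0$. Each term $g(y+jh)$ has average at most $N^d\int_{\T^d}g\,dy$. On the cube, the left-hand side stays within $2d/N$ of its value at $y_0$, because $f$ is $2\sqrt d$-Lipschitz. As $y_0$ and $z$ are arbitrary, \eqref{eq:gap} yields
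\[
\max f-\min f\le\frac{2\sqrt d}{\lambda}\,N^{d+1}\delta+\frac{4d}N .
\]
If $\delta=0$, let $N\to\infty$. Otherwise take $N=\lceil\delta^{-1/(d+2)}\rceil$, which is at most $2\delta^{-1/(d+2)}$ since $\delta\le\sqrt d$. In both cases $\max f-\min f\le C(d,\lambda)\,\delta^{1/(d+2)}$.

Finally, \eqref{eq:conj} gives $\min f\le\varphi-\varphi'\le\max f$. Since $\varphi-\varphi'$ has mean zero, it follows that $|\varphi-\varphi'|\le\max f-\min f$.
\end{proof}

\begin{lemma}\label{lem:F}
Let Assumptions~\ref{A1}, \ref{A2} and~\ref{A4} hold. There is a constant $C_F$, depending only on the data, such that for all flows $\rho$ and $\rho'$:
\begin{enumerate}
\item[(i)] $|F[\rho]|\le C_F$, and $F[\rho]$ is $C_F$-Lipschitz in $x$;
\item[(ii)] $|F[\rho]-F[\rho']|\le C_F\dist(\rho,\rho')^{1/(d+2)}$ on $Q$;
\item[(iii)] if $\rho$ is $1/2$-H\"older for $W_2$, then $F[\rho]\in C^{\beta/2,\beta}(Q)$.
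\end{enumerate}
\end{lemma}

\begin{proof}
All Wasserstein distances lie in $[0,\sqrt d/2]$, where $d^{HVU}$, $d^{att}$ and $(d^{att})'$ are bounded and Lipschitz. Hence $|a_\rho|\le C$ and, by the triangle inequality for $W_2$,
\begin{align*}
|a_\rho(t)-a_{\rho'}(t)|&\le C\dist(\rho,\rho'),\\
|a_\rho(t)-a_\rho(s)|&\le C\bigl(W_2(\rho(t),\rho(s))+|t-s|^{1/2}\bigr),
\end{align*}
with $C$ depending only on the data. The potential in \eqref{eq:F} is bounded by $d/2$ and is $\sqrt d$-Lipschitz, which gives (i). Proposition~\ref{prop:stab}, applied to $(\rho(t),\mu(t))$ and $(\rho'(t),\mu(t))$, gives (ii). Applied to $(\rho(t),\mu(t))$ and $(\rho(s),\mu(s))$ with $\rho$ as in (iii), it shows that $F[\rho]$ is $\beta$-H\"older in $t$, uniformly in $x$. Together with (i), this gives (iii).
\end{proof}

\subsection{The Main Result}

We begin with the linear fact that we quote. On a probability space with measure $\mathbb P$, let $B$ be a standard Brownian motion in $\R^d$, and let $X_0$ be uniform on $\T^d$ and independent of $B$. Set
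\[
X_t=X_0+\sqrt{2\varepsilon}\,B_t \pmod{\Z^d},\qquad 0\le t\le T .
\]
Each $X_t$ is uniform given $B$, so it is uniform and independent of $B$. Conditioning on $X_t=x$ therefore amounts to replacing the path $X$ by
\begin{equation}\label{eq:path}
s\longmapsto x+\sqrt{2\varepsilon}\,(B_s-B_t),\qquad 0\le s\le T .
\end{equation}
We write $\E_{t,x}$ for the resulting expectation. The parts of \eqref{eq:path} before and after time $t$ are independent Brownian motions issued from $x$, the first one running backward in time.

\begin{lemma}[Feynman--Kac]\label{lem:FK}
Let $V\in C^{\beta/2,\beta}(Q)$, $u_T\in C^{2+\beta}(\T^d)$ and $v_0\in C(\T^d)$. Define
\begin{equation}\label{eq:FK}
\begin{aligned}
u(t,x)&=\E_{t,x}\Bigl[e^{-\int_t^TV(s,X_s)\,ds}\,u_T(X_T)\Bigr],\\
v(t,x)&=\E_{t,x}\Bigl[v_0(X_0)\,e^{-\int_0^tV(s,X_s)\,ds}\Bigr].
\end{aligned}
\end{equation}
Then $u\in C^{1+\beta/2,2+\beta}(Q)$, $v\in C(Q)\cap C^{1,2}((0,T]\times\T^d)$, and
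\begin{equation}\label{eq:heat}
u_t+\varepsilon\Delta u=Vu,\quad u(T,\cdot)=u_T;
\qquad
v_t-\varepsilon\Delta v=-Vv,\quad v(0,\cdot)=v_0 .
\end{equation}
\end{lemma}

This is classical. Viewed on $\R^d$, the two Cauchy problems \eqref{eq:heat} have bounded solutions with the stated regularity, by \cite[Chapter~IV, Theorem~5.1]{LSU} and \cite[Chapter~1, Theorem~12]{Fri}, respectively. These solutions are given by \eqref{eq:FK}; see \cite[Theorem~5.7.6]{KS}, where the sign condition on $V$ is met after multiplying the solution by an exponential in $t$.

\begin{theorem}[Existence]\label{thm:main}
Let $T,\varepsilon,\alpha>0$, let Assumptions~\ref{A1}--\ref{A4} hold on $[0,T]$, and let $m_0$ be a continuous probability density on $\T^d$. Then Problem~\ref{prob} has a classical solution on all of $[0,T]$, with
\[
w\in C^{1+\beta/2,2+\beta}(Q),\qquad m\in C(Q)\cap C^{1,2}((0,T]\times\T^d).
\]
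Moreover, $m$ is a flow that is $1/2$-H\"older for $W_2$, and $C^{-1}\min m_0\le m\le C\max m_0$ with $C$ independent of $m_0$. If $m_0\in C^\gamma(\T^d)$ for some $\gamma\in(0,1)$, then $\sup_t\|m(t,\cdot)\|_{C^\gamma}<\infty$.
\end{theorem}

\begin{proof}
Put $\kappa=1/(4\alpha\varepsilon)$ and $A=\kappa(C_FT+M_G)$. Let $\mathcal C$ be the set of flows $\rho$ such that
\[
W_2^2(\rho(s),\rho(t))\le2d\varepsilon e^{2A}\,|t-s|\qquad\text{for all }s,t\in[0,T].
\]
This set contains the constant flows. It is convex, because a mixture of couplings is a coupling of the mixtures. It is compact by the Arzel\`a--Ascoli theorem, and by \eqref{eq:W1} its topology comes from a norm on differences of flows. By Schauder's theorem, every continuous self-map of a nonempty compact convex subset of a normed space has a fixed point, and this applies to $\mathcal C$.

\smallskip
\emph{Step 1: the map.} Given $\rho\in\mathcal C$, set $V=\kappa F[\rho]$ and $u_T=e^{-\kappa G(\cdot,\rho(T))}$. Define $u$ by the first formula in \eqref{eq:FK}, and consider the weight
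\begin{equation}\label{eq:Z}
Z_\rho=\frac{m_0(X_0)}{u(0,X_0)}\;e^{-\int_0^TV(s,X_s)\,ds}\;u_T(X_T).
\end{equation}
Conditioning on $X_0$ shows that $\E Z_\rho=\int m_0\,dx=1$. By Lemma~\ref{lem:F}(i), both $u$ and the product of the last two factors in \eqref{eq:Z} lie in $[e^{-A},e^A]$. Hence
\begin{equation}\label{eq:Zbound}
e^{-2A}m_0(X_0)\le Z_\rho\le e^{2A}m_0(X_0).
\end{equation}
Let $\Psi(\rho)(t)$ be the law of $X_t$ under the probability measure $Z_\rho\,d\mathbb P$. Using $(X_s,X_t)$ as a coupling, we find
\begin{align*}
W_2^2\bigl(\Psi(\rho)(s),\Psi(\rho)(t)\bigr)
&\le\E\bigl[Z_\rho\,c(X_s,X_t)\bigr]\\
&\le2\varepsilon e^{2A}\,\E\bigl[m_0(X_0)\,|B_t-B_s|^2\bigr]
=2d\varepsilon e^{2A}\,|t-s| .
\end{align*}
Thus $\Psi$ maps $\mathcal C$ into itself.

\smallskip
\emph{Step 2: continuity.} Let $\rho_n\to\rho$ in $\mathcal C$. The corresponding functions $V$ and $u_T$ converge uniformly, by Lemma~\ref{lem:F}(ii) and Assumption~\ref{A3}. By \eqref{eq:FK}, so do the functions $u$, which are bounded below by $e^{-A}$. Hence $Z_{\rho_n}\to Z_\rho$ uniformly, and \eqref{eq:W1} gives
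\[
\sup_tW_1\bigl(\Psi(\rho_n)(t),\Psi(\rho)(t)\bigr)\le\sqrt d\;\E|Z_{\rho_n}-Z_\rho|\longrightarrow0 .
\]
So $\Psi$ is continuous and has a fixed point $m\in\mathcal C$.

\smallskip
\emph{Step 3: the equations.} Take $V$, $u_T$ and $u$ for $\rho=m$, and define $v$ by \eqref{eq:FK} with $v_0=m_0/u(0,\cdot)$. Lemma~\ref{lem:FK} applies, by Lemma~\ref{lem:F}(iii) and Assumption~\ref{A3}. Since $X_t$ is uniform under $\mathbb P$, the measure $m(t)=\Psi(m)(t)$ has density $x\mapsto\E_{t,x}Z_m$. Split the integral in \eqref{eq:Z} at time $t$. The two parts of the path \eqref{eq:path} are independent, so
\begin{equation}\label{eq:product}
m(t,x)=\E_{t,x}Z_m=v(t,x)\,u(t,x).
\end{equation}
Set $w=-\kappa^{-1}\log u$. Then $w$ and $m$ have the stated regularity, $w(T,\cdot)=G(\cdot,m(T))$, and $m(0,\cdot)=m_0$. From \eqref{eq:heat}, $Du=-\kappa u\,Dw$ and $\varepsilon\kappa=1/(4\alpha)$ we get
\[
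-w_t-\varepsilon\Delta w+\frac{|Dw|^2}{4\alpha}
=\frac{u_t+\varepsilon\Delta u}{\kappa u}=F[m]
\]
and
\[
m_t=\varepsilon(u\Delta v-v\Delta u)
=\varepsilon\Delta m-2\varepsilon\div(v\,Du)
=\varepsilon\Delta m+\frac1{2\alpha}\div(m\,Dw).
\]
Therefore $(w,m)$ solves \eqref{eq:MFG}.

It remains to check the additional properties of $m$. It is $1/2$-H\"older in time because $m\in\mathcal C$, and its two-sided bound follows from \eqref{eq:Zbound} and \eqref{eq:product}. Finally, let $m_0\in C^\gamma(\T^d)$. The functions $1/u(0,\cdot)$, $V(s,\cdot)$ and $u_T$ are uniformly bounded and Lipschitz. Hence $Z_m$, evaluated on the path \eqref{eq:path}, is bounded in $C^\gamma$ as a function of $x$, uniformly in $t$ and $B$. By \eqref{eq:product}, so is $m(t,\cdot)$.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem~5.11]{AAHKB} on an interval $[0,T_0]$ imply those of Theorem~\ref{thm:main} for every $T\le T_0$. That theorem therefore follows, and one may take $T=T_0$ in it. The coupling entered our proof only through Lemma~\ref{lem:F}, so the conclusion of Theorem~\ref{thm:main} also holds for any other coupling with properties (i)--(iii).
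\end{remark}

\end{document}
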